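\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\key}{key}

\title{\bfseries Dynamic Programming in Trees in the MPC Model:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta et al.\ [SPAA'23] showed that dynamic programming problems in an $n$-node tree of diameter $D$ can be solved deterministically in $O(\log D)$ rounds of massively parallel computation (MPC), with $O(n^\delta)$ words per machine and $O(n)$ words in total, for any constant $0<\delta<1$. Their theorem applies if the degrees are at most $n^{\delta/2}$, or if the problem allows high-degree nodes to be split. We give a short proof of the same theorem, in which the only MPC algorithms taken for granted are sorting and prefix sums.

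The proof is simpler in both of the places where the difficulty lies:
\begin{enumerate}[noitemsep]
\item The original proof builds a hierarchical clustering by alternating two contraction procedures. We read all of its layers off the subtree sizes, using the critical nodes of Gazit, Miller, and Teng.
\item The original proof imports the rooting algorithm of Balliu et al.\ [SODA'23], whose description and analysis take about twenty pages. We reduce their idea to one rule and two short counting arguments, and we obtain linear memory by taking minima along an Euler tour.
\end{enumerate}
\end{abstract}

\section{Introduction}

In this work we revisit the framework of Gupta, Latypov, Maus, Pai, S\"arkk\"a, Studen\'y, Suomela, Uitto, and Vahidi \cite{GLM23} for massively parallel computation in trees. Its uses include:
\begin{itemize}[noitemsep]
\item optimization problems, such as maximum-weight independent set;
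\item constraint satisfaction problems, such as locally checkable labelings;
\item accumulation tasks, such as finding the smallest input in every subtree.
\end{itemize}
Our aim is a proof of their main theorem that is short even when all of its subroutines are included.

\subsection{Setting: Low-Space MPC}

In the MPC model \cite{KSV10}, the input is spread over $\Theta(n^{1-\delta})$ machines with $\Theta(n^\delta)$ words of memory each, where $0<\delta<1$ is a constant. In a round, each machine computes locally and then sends and receives $O(n^\delta)$ words. All algorithms in this paper are deterministic and stay within these bounds; in particular, they use $O(n)$ words in total.

The input is a tree $T$ with $n$ nodes and diameter $D$. Nodes have distinct one-word identifiers, and every node and edge may carry $O(1)$ words of input. Hidden constants depend on $\delta$. We assume that $n$ exceeds a suitable constant, since otherwise one machine can do everything; thus $D\ge2$. Logarithms are to base $2$.

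\subsection{Prior Work: Alternating Contractions}

The algorithm of \cite{GLM23} roots the tree, groups its nodes into a constant number of layers of machine-sized clusters, and runs the dynamic program one layer at a time. The last step is easy. The first two rest on the work of Balliu, Latypov, Maus, Olivetti, and Uitto \cite{BLM23}.

Rooting is taken from \cite[Sections 4 and 5]{BLM23}. That algorithm works in phases, each of which compresses small subtrees and then paths. Small subtrees are found by a graph exponentiation procedure in which nodes move between four states, and the phases are undone at the end.

The clustering likewise alternates between contracting small subtrees and contracting pieces of caterpillars. It calls three more subroutines \cite[Lemmas 6.13, 6.14, and 6.17]{BLM23}, and the number of layers is bounded through three auxiliary contraction processes.

\subsection{Key Contribution: A Short Proof of the Full Theorem}

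We prove the following statement, which collects the three steps of \cite{GLM23}. The terms are made precise in Definitions~\ref{def:dp} and~\ref{def:clustering} and in Section~\ref{ssec:intro-degree}.

\begin{theorem}[Gupta et al.\ \cite{GLM23}]\label{thm:main}
Fix $0<\delta<1$, and let $T$ be an $n$-node tree of diameter $D$, given as a list of directed or undirected edges, an array of parent pointers, or a string of parentheses. The following can be done deterministically, with $O(n^\delta)$ words per machine and $O(n)$ words in total, and without knowing $D$.
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item In $O(\log D)$ rounds, $T$ can be turned into a rooted tree, stored as a list of child-to-parent edges.
\item In $O(\log D)$ rounds, one can compute a hierarchical clustering of $T$ if all degrees are at most $n^{\delta/2}$, and of the split tree $T^*$ in general.
\item Given this clustering, any DP problem in the clustered tree can be solved in $O(1)$ rounds.
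\end{enumerate}
\end{theorem}

\subsection{The Three Steps in Brief}

\begin{enumerate}
\item \textbf{Rooting} (Section~\ref{sec:input}). Every node joins pairs of shortcuts into longer ones, in all directions except the one that offers the most pairs. This costs no more than if it had known its parent and skipped that direction, so the cost is bounded by counting pairs of ancestors. One preliminary contraction makes room for the shortcuts.
\item \textbf{Clustering} (Section~\ref{sec:clustering}). Let $b\approx n^{\delta/3}$. Delete every node at which the subtree size reaches a new multiple of $b^i$. The remaining components are the clusters of layer $i$. There are $O(1)$ layers simply because $b^i$ soon exceeds the number of nodes.
\item \textbf{Solving the problem} (Section~\ref{sec:dp}). As in \cite{GLM23}, we pass through the layers once upwards and once downwards.
\end{enumerate}

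\subsection{Dynamic Programming Problems}

Edges of a rooted tree point from child to parent, and the root gets a virtual outgoing edge. A \emph{cluster} $C$ is a piece of the tree with one outgoing edge and at most one incoming edge; these are its \emph{boundary edges}. It is made of $|C|\le n^\delta$ \emph{elements}, which are nodes or clusters of the previous layer. The problem class of \cite{GLM23} is as follows.

\begin{definition}\label{def:dp}
A \emph{DP problem} asks for a label of $O(1)$ words on each edge, and assigns to each cluster $C$ a \emph{table} $f(C)$ of $O(1)$ words. The \emph{view} of $C$ consists of its elements, with their inputs or tables, and the at most $|C|+1$ edges that leave or enter them, with their inputs. There must be sequential procedures, each using $O(|C|)$ words, that compute
\begin{enumerate}[label=(\roman*),noitemsep]
\item the table $f(C)$, from the view of $C$;
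\item the label of the virtual edge, from $f(C)$, when $C$ covers the whole tree;
\item the labels of the edges between elements of $C$, from the view of $C$ and the labels of its boundary edges.
\end{enumerate}
\end{definition}

For example, in maximum-weight independent set, the label of the edge leaving $v$ says whether $v$ is chosen. For each of the at most four labelings of the boundary edges, $f(C)$ records the best weight that can be collected inside $C$. The textbook algorithm, run on the tree of elements of $C$, provides the procedures. We refer to \cite{GLM23} for further applications, which we do not rederive.

\subsection{Technicality: High Degrees}\label{ssec:intro-degree}

A star has no hierarchical clustering, so some restriction on degrees is needed. We use the same one as \cite{GLM23}. The \emph{split tree} $T^*$ is obtained by replacing each node that has more than $n^{\delta/2}$ children with a constant-depth tree of \emph{auxiliary} edges (Section~\ref{ssec:split}). Theorem~\ref{thm:main} solves a problem in trees of arbitrary degree provided that it can be restated as a DP problem in $T^*$. For independent sets, one gives the new nodes weight zero and makes the two ends of each auxiliary edge agree.

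\subsection{Further Discussion on Related Work}

\paragraph{Balliu, Latypov, Maus, Olivetti, and Uitto.}
The idea that exponentiating in all but the largest direction is both cheap and fast is the \emph{balanced exponentiation} of \cite{BLM23}. So is the plan of guessing $D$ by repeated squaring and first shrinking the tree by the cube of the guess. Our simplification is to keep all shortcuts in one sorted array and to bound only their total number. The shortcuts of a node then need not fit in one machine, and the light and heavy nodes, the node states, the path compression, and the phases all become unnecessary. Note that \cite{BLM23} also treats forests and component stability, which Theorem~\ref{thm:main} does not require. Grunau et al.\ \cite[Section 8]{GLMPU23} extend balanced exponentiation to bounded radius, with an analysis of comparable length.

\paragraph{Gazit, Miller, and Teng.}
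Critical nodes were introduced in \cite{GMT88} to divide a tree among PRAM processors. Lemmas~\ref{lem:shape} and~\ref{lem:count} are variants of their bounds, and we prove them here. What we add is the observation that the critical sets at scales $1,b,b^2,\dots$ are nested and give a hierarchy with exactly the properties required in \cite{GLM23}.

\paragraph{Other Related Work.}
Pointer doubling \cite{Wyl79}, Euler tours \cite{TV85}, electing local minima, and sorting parentheses by depth are classical. In the stronger adaptive MPC model, forests have been shrunk along Euler tours with random ranks \cite{LLMU23}, and trees have been contracted along a preorder \cite{HKSS22}. Bateni et al.\ \cite{BBDHM18} gave a randomized $O(\log n)$-round algorithm for dynamic programming in trees.

Among later papers, Coy et al.\ \cite{CCMM24} use \cite{BLM23,GLM23} as black boxes, and they shrink a tree by repeating a derandomized contraction step. Lemma~\ref{lem:shrink} shrinks it in one go and needs no derandomization. Giliberti et al.\ \cite{GHY26} use increasing thresholds on subtree sizes for a different problem, edge ranking. We are not aware of an earlier simplification of the proof of Theorem~\ref{thm:main}.

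\section{Preliminaries}

We rely on two primitives \cite{Goo99,GSZ11}. Given $O(n)$ records of $O(1)$ words each, one can \emph{sort} them, and compute \emph{prefix sums} under an associative operation, deterministically in $O(1)$ rounds within our memory bounds. Two more operations follow, also in $O(1)$ rounds:
\begin{itemize}[noitemsep]
\item \emph{Aggregation:} for every key, number the records with that key, or find their sum, minimum, or maximum. Sort by key and take prefix sums that restart at each key.
\item \emph{Lookup:} each of $O(n)$ queries fetches the record with a given key, or with the nearest smaller key. Sort records and queries together, and copy each record forward with a prefix sum.
\end{itemize}
In a rooted forest, $T(v)$ denotes the set consisting of $v$ and its descendants.

\begin{lemma}\label{lem:doubling}
Consider a rooted forest with $O(n)$ nodes, some of them marked, and height at most $H$, where $H\ge2$ need not be known. In $O(\log H)$ rounds, every node $v$ can learn the root of its tree and the number of marked nodes in $T(v)$.
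\end{lemma}
\begin{proof}
Let $p_t(v)$ be the ancestor at distance exactly $2^t$ from $v$, if there is one. Let $c_t(v)$ count the marked nodes of $T(v)$ at distance less than $2^t$ from $v$. Both are known for $t=0$. A node of $T(v)$ at distance at least $2^t$ from $v$ lies in $T(u)$ for exactly one $u$ with $p_t(u)=v$. Hence
\[
p_{t+1}(v)=p_t(p_t(v)),\qquad c_{t+1}(v)=c_t(v)+\sum_{u\,:\,p_t(u)=v}c_t(u).
\]
Each doubling is a lookup and an aggregation, with one record per node. We stop when no $p_t(v)$ is defined. This happens after at most $\lfloor\log H\rfloor+1$ doublings, and then $c_t$ is the desired count. To find the roots, repeat the same jumps with each root acting as its own parent.
\end{proof}

\section{Input Representations}\label{sec:input}

In this section we prove Theorem~\ref{thm:main}(a).

\subsection{Rooted Inputs}

An array of parent pointers, whether in BFS order, DFS order, or any other order, is already a list of child-to-parent edges. In a string of parentheses, identify each node with the position of its opening parenthesis. A prefix sum gives all depths. The parent of a node at position $j$ and depth $t$ is the last node of depth $t-1$ before $j$. We therefore give each node the key (depth, position) and look up $(t-1,j)$. This takes $O(1)$ rounds.

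The remaining case is a list of undirected edges.

\begin{lemma}\label{lem:root}
A tree given by its undirected edges can be rooted in $O(\log D)$ rounds, without knowing $D$.
\end{lemma}

We first root a tree that is somewhat smaller than the available memory, and then show how to shrink $T$ to that size.

\subsection{Shortcutting a Small Tree}

Let $U$ be an undirected tree with $N$ nodes, and let $r$ be one of them. A \emph{shortcut} is an unordered pair $vw$ of distinct nodes, stored with the first and last edge of the path between them. Initially the shortcuts are the edges of $U$.

A \emph{candidate of $v$} is a triple $(v,x,w)$ such that $vx$ and $xw$ are shortcuts and $x$ is an inner node of the path from $v$ to $w$. Its \emph{direction} is the first edge of this path. In one \emph{step}, all nodes apply the following rule simultaneously.
\begin{quote}
Each node $v\ne r$ picks a direction in which it has the most candidates, rejects the candidates in that direction, and accepts the others. The node $r$ accepts all of its candidates. For every accepted $(v,x,w)$, the pair $vw$ is added to the set of shortcuts.
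\end{quote}

\begin{lemma}\label{lem:shortcut}
Suppose that $U$ has diameter at most $d$, where $d\ge2$ is a power of two. Then
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item each step accepts at most $Nd^2/2$ candidates, and
\item after $3\log d$ steps, $rv$ is a shortcut for every $v\ne r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For the analysis, root $U$ at $r$. Call a candidate of $v$ \emph{downward} if its direction leads to a child of $v$. All candidates of $r$ are downward. Any other node rejects at least as many candidates as it has in the direction of its parent. So no node accepts more candidates than it has downward ones. A downward candidate $(v,x,w)$ is determined by $w$ and a set of two proper ancestors of $w$, so there are at most $N\binom d2$ of them.

(ii) Fix $v\neq r$. Choose nodes $r=x_0,x_1,\dots,x_\ell=v$, in order along the path from $r$ to $v$, so that all consecutive pairs are shortcuts and $\ell$ is as small as possible. Initially $\ell\le d$, and $\ell$ never grows. Suppose that $\ell\ge2$ before some step. Then $r$ accepts $(x_0,x_1,x_2)$. For each $j=4,8,12,\dots$ with $j+2\le\ell$, the candidates
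\[
(x_j,x_{j-1},x_{j-2})\qquad\text{and}\qquad(x_j,x_{j+1},x_{j+2})
\]
have different directions, so $x_j$ accepts at least one of them. We thus save a hop in each of the edge-disjoint stretches from $x_0$ to $x_2$, from $x_2$ to $x_6$, from $x_6$ to $x_{10}$, and so on. The total saving is at least $1+\lfloor(\ell-2)/4\rfloor\ge(\ell-1)/4$. Each step therefore multiplies $\ell-1$ by at most $3/4$. As $(3/4)^3<1/2$, after $3\log d$ steps we have $\ell-1<1$.
\end{proof}

The rejected candidates may be very numerous, but we never need to list them.

\begin{lemma}\label{lem:step}
Given $O(n)$ shortcuts, we can count in $O(1)$ rounds the candidates that the next step accepts. If there are $O(n)$ of them, we can perform the step in $O(1)$ rounds.
\end{lemma}
\begin{proof}
Store each shortcut in both orientations, sorted by start node and then by first edge. In a tree, a walk that never immediately retraces an edge is a path. Hence a shortcut $(v,x)$ with last edge $e$ forms a candidate with exactly those $(x,w)$ whose first edge is not $e$. These \emph{partners} occupy the block of $x$ in the sorted array, minus the sub-block of $e$. By looking up the ends of the two blocks, $(v,x)$ learns the number and the positions of its partners. Aggregation now gives the number of candidates of each node in each direction, the rejected directions, and the number of accepted candidates.

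To perform the step, use prefix sums to give each $(v,x)$ whose direction is not rejected an interval of a new array, with one cell per partner. Each cell looks up the owner $(v,x)$ of its interval, computes the position of its partner $(x,w)$ from its offset in the interval, and looks that up too. It now knows $vw$ and both end edges. Finally, remove duplicates by sorting.
\end{proof}

\subsection{Shrinking the Tree}

\begin{lemma}\label{lem:shrink}
Let $k$ be a power of two with $2\le k\le n^{O(1)}$. In $O(\log k)$ rounds we can find a spanning forest $F$ of the undirected tree $T$ that has at most $\max\{1,2n/k\}$ trees, each of them rooted.
\end{lemma}
\begin{proof}
Order the neighbors of each node cyclically. Let the directed edge $(u,v)$ be followed by $(v,u')$, where $u'$ is the neighbor of $v$ after $u$. This links all $2n-2$ directed edges into one closed walk, the Euler tour \cite{TV85}, and sorting gives the forward and backward links in $O(1)$ rounds. Write $w_i$, for $i\in\mathbb Z$, for the nodes along the tour, repeated with period $2n-2$. The algorithm does not know the indices. Comparing nodes by identifier and pairs lexicographically, define
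\[
\key(v)=\min\bigl\{(w_j,|i-j|)\;:\;w_i=v,\ |i-j|<k\bigr\}.
\]
If $\key(v)=(v,0)$, then $v$ is a root of $F$. Otherwise take $i$ and $j$ that attain the minimum. The parent of $v$ in $F$ is its neighbor $w_{i+1}$ if $j>i$, and its neighbor $w_{i-1}$ if $j<i$.

The parent has key at most $(w_j,|i-j|-1)<\key(v)$, so the parent pointers contain no cycle. Two distinct roots cannot occur fewer than $k$ positions apart, since the larger one would not be a root. Thus, if there are at least two roots, choosing one occurrence of each cuts the tour into arcs of length at least $k$, and there are at most $2n/k$ roots.

To compute the keys, let each position $i$ of the tour hold a pointer to position $i+2^t$ and the pair $\mu_t(i)=\min\{(w_{i+a},a):0\le a<2^t\}$. One lookup doubles the pointer and gives
\[
\mu_{t+1}(i)=\min\{\mu_t(i),\ \mu_t(i+2^t)+(0,2^t)\}.
\]
Do this $\log k$ times, do the same backwards, and aggregate over the occurrences of each node. This gives every node its key and its parent.
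\end{proof}

\subsection{Rooting the Tree}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
We try the guesses $d=2,4,16,\dots$, squaring each time, until the following attempt succeeds.
\begin{enumerate}
\item Compute $F$ by Lemma~\ref{lem:shrink} with $k=2d^3$. Let each node find its root in $F$ by Lemma~\ref{lem:doubling}, and give up if this needs more than $\log d+1$ doublings. Contract each tree of $F$ to a node. The result is a tree $U$ with $N\le\max\{1,n/d^3\}$ nodes, whose edges are the edges of $T$ outside $F$.
\item Pick a node $r$ of $U$ and run $3\log d$ shortcutting steps. Give up if the total number of accepted candidates is about to exceed $n$, or if some shortcut $rv$ is missing at the end. Otherwise the shortcut $rv$ tells each $v\ne r$ which of its edges leads towards $r$. Orient that edge away from $v$.
\item Every tree of $F$ except $r$ now has exactly one outgoing edge. Mark the node of $T$ at which this edge starts. Using Lemma~\ref{lem:doubling} in $F$, reverse the parent edge of every non-root node whose subtree contains a mark. This makes each marked node the root of its tree, so all edges of $T$ now point towards the root of the tree $r$.
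\end{enumerate}
By Lemma~\ref{lem:step} and the rules for giving up, every attempt takes $O(\log d)$ rounds and $O(n)$ words. An attempt that does not give up is correct, whatever the value of $d$.

Suppose that $d\ge D$. Then $F$ has height at most $d$, and $U$ has diameter at most $d$. If $N=1$, there is nothing to shortcut. Otherwise, by Lemma~\ref{lem:shortcut}, all shortcuts $rv$ are found, and the number of accepted candidates is at most
\[
3\log d\cdot Nd^2/2\le Nd^3\le n.
\]
So the attempt succeeds. The last guess is therefore at most $D^2$. Since $\log d$ doubles from one attempt to the next, the total number of rounds is $O(\log D)$.
\end{proof}

\section{Hierarchical Clustering}\label{sec:clustering}

In this section we prove Theorem~\ref{thm:main}(b). Until Section~\ref{ssec:split}, $T=(V,E)$ is any rooted tree with $O(n)$ nodes and height $O(D)$ in which every node has at most $\Delta=\lfloor n^{\delta/2}\rfloor$ children.

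\subsection{Definitions}

\begin{definition}[\cite{GLM23}]\label{def:clustering}
A \emph{cluster} $C$ is a set of at most $n^\delta$ elements, each a node or a cluster, with the following property: exactly one edge leaves the set of nodes contained in $C$ at any depth of nesting, and at most one edge enters it. A \emph{hierarchical clustering} is a sequence of \emph{layers} $S_0,\dots,S_L$ with $L=O(1)$ such that
\begin{enumerate}[noitemsep]
\item $S_0=V$;
\item for $i\ge1$, $S_i$ arises from $S_{i-1}$ by keeping some nodes and partitioning all other elements into clusters;
\item $S_L$ consists of a single cluster.
\end{enumerate}
\end{definition}

Let $s(v)=|T(v)|$, and let $h(v)$ be the largest value of $s$ among the children of $v$, with $h(v)=0$ for a leaf. For an integer $m\ge1$, call $v$ \emph{$m$-critical} if
\[
\text{the interval }\bigl(h(v),\,s(v)\bigr]\text{ contains a multiple of }m.
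\]
Let $K_m$ be the set of $m$-critical nodes. The \emph{top} of a connected set of nodes is its node nearest to the root.

\subsection{Constructing All Layers at Once}

Put $b=\lceil n^{\delta/3}\rceil$, and let $L$ be the least integer with $b^L>|V|$. Then $L=O(1/\delta)$, and directly from the definition,
\[
V=K_1\supseteq K_b\supseteq K_{b^2}\supseteq\dots\supseteq K_{b^L}=\emptyset.
\]
The whole construction is this:
\begin{quote}
Layer $S_i$ consists of the nodes of $K_{b^i}$ and one cluster for each component $X$ of $T-K_{b^i}$. The elements of that cluster are the members of $S_{i-1}$ that lie in $X$.
\end{quote}
Because the critical sets are nested, each member of $S_{i-1}$ either is a node of $K_{b^i}$ or lies in exactly one such $X$. So the three conditions on layers hold.

To compute the layers, find $s$ by Lemma~\ref{lem:doubling} with all nodes marked, and find $h$ by aggregation. Each node now knows for which $i$ it is in $K_{b^i}$. For each $i$, apply Lemma~\ref{lem:doubling} to the forest $T-K_{b^i}$, so that each of its nodes learns the top $u$ of its component. We use $(i,u)$ as the name of the cluster. After $O(\log D)$ rounds, every node knows which member of each layer contains it.

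\subsection{Shape and Size of the Clusters}

It remains to check that these sets are clusters. We start with the boundary edges.

\begin{lemma}\label{lem:shape}
Let $X$ be a component of $T-K_m$ with top $u$. Then $|X|<m$, and either $X=T(u)$ or $X=T(u)\setminus T(x)$ for a proper descendant $x$ of $u$. In particular, exactly one edge leaves $X$ and at most one enters it.
\end{lemma}
\begin{proof}
A node $v$ with $s(v)<m$ is not $m$-critical. So if $s(u)<m$, then $X=T(u)$ and we are done.

Otherwise let $M$ be the largest multiple of $m$ with $M\le s(u)$, and let $x$ be a deepest node of $T(u)$ with $s(x)\ge M$. Then $h(x)<M\le s(x)$, so $x$ is $m$-critical and $x\ne u$. The set $Y=T(u)\setminus T(x)$ is connected, contains $X$, and has $s(u)-s(x)<m$ nodes. No $v\in Y$ is $m$-critical: if $v$ is an ancestor of $x$, then $M\le h(v)<s(v)<M+m$, and if it is not, then $T(v)\subseteq Y$ and so $s(v)<m$. Hence $X=Y$.
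\end{proof}

\begin{lemma}\label{lem:count}
A component $X$ of $T-K_{bm}$ contains at most $2b$ nodes of $K_m$.
\end{lemma}
\begin{proof}
For integers $y\geq0$, let $\varphi(y)=\max\{0,\,2\lfloor y/m\rfloor-1\}$. This function rises by $1$ or $2$ at each positive multiple of $m$ and is constant in between. Put
\[
g(v)=\varphi(s(v))-\sum_{w\text{ child of }v}\varphi(s(w)).
\]
We claim that $g(v)\ge0$ for all $v$, and that $g(v)\ge1$ for $v\in K_m$. Only children with $s(w)\ge m$ contribute to the sum. If there is at most one such child, then $g(v)=\varphi(s(v))-\varphi(h(v))$, and the claim follows from the definition of $K_m$. If there are two or more, then the sum is at most $2\lfloor s(v)/m\rfloor-2$, so $g(v)\ge1$.

Let $u$ be the top of $X$. In both cases of Lemma~\ref{lem:shape}, the sum of $g$ over $X$ telescopes, and we get
\[
|X\cap K_m|\le\sum_{v\in X}g(v)=\varphi\bigl(s(u)\bigr)-\varphi\bigl(s(u)-|X|\bigr).
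\]
The same lemma gives $|X|<bm$, so $\varphi$ rises at most $b$ times between these two arguments.
\end{proof}

Now let $X$ be a component of $T-K_{b^i}$, where $i\ge1$. By Lemma~\ref{lem:count} with $m=b^{i-1}$, at most $2b$ of its elements are nodes. Every other element is a component of $T-K_m$, whose top is either the top of $X$ or a child of one of those nodes. The number of elements is thus at most
\[
2b+2b\Delta+1=O(n^{5\delta/6}),
\]
which is at most $n^\delta$ as $n$ is large. Together with Lemma~\ref{lem:shape}, this shows that $S_0,\dots,S_L$ is a hierarchical clustering.

\subsection{Splitting High-Degree Nodes}\label{ssec:split}

Now let $T$ be the rooted input tree, with arbitrary degrees. We form the split tree $T^*$ as in \cite{GLM23}. In one pass, each node with $c>\Delta$ children divides them into $\lceil c/\Delta\rceil$ groups of size at most $\Delta$, and inserts a new node between itself and each group. The edges that leave new nodes are flagged as auxiliary. A pass takes $O(1)$ rounds by aggregation, and it at most doubles the height and the number of nodes. After $\lceil\log_\Delta n\rceil=O(1)$ passes, no node has more than $\Delta$ children.

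Hence $T^*$ has $O(n)$ nodes and height $O(D)$, and the construction above applies to it. If all degrees are at most $n^{\delta/2}$, then $T^*=T$. This proves Theorem~\ref{thm:main}(b).

\section{Solving DP Problems}\label{sec:dp}

Finally we prove Theorem~\ref{thm:main}(c). The argument is that of \cite{GLM23}, and we include it for completeness.

\subsection{From Bottom to Top}

For $i=1,\dots,L$, suppose that the tables of the clusters in $S_{i-1}$ are known; for $i=1$ there are none. Each member of $S_{i-1}$ that belongs to a cluster of $S_i$ addresses a record to that cluster. Each edge that leaves a member of $S_{i-1}$ addresses a record to each of the at most two clusters of $S_i$ that it touches. Sort these $O(n)$ records by address.

The view of each cluster now occupies $O(n^\delta)$ consecutive words. Move it to the machine that holds its first record. A machine receives the remainder of at most one view, so this takes one round. Procedure (i) of Definition~\ref{def:dp} then computes all tables of $S_i$ locally. We keep the views of all layers, which takes $O(Ln^\delta)=O(n^\delta)$ words per machine.

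\subsection{From Top to Bottom}

Procedure (ii) labels the edge that leaves the only member of $S_L$. For $i=L,\dots,1$, suppose that all edges leaving members of $S_i$ are labeled. These include all boundary edges of clusters in $S_i$. Each such cluster looks up its at most two boundary labels and applies procedure (iii) to its stored view. Now all edges leaving members of $S_{i-1}$ are labeled. Since $S_0=V$, in the end every edge has its label.

Both passes take $O(L)=O(1)$ rounds. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusions}

We have derived the theorem of \cite{GLM23}, with its original bounds and its original condition on degrees, from sorting and prefix sums. For a rooted input, the only part that takes more than a constant number of rounds is the pointer doubling of Lemma~\ref{lem:doubling}.

For an unrooted input, we shrink the tree and guess the diameter only to make room for the shortcuts. Is there a similarly simple shortcutting rule that stays within linear memory on its own?

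\begin{thebibliography}{99}
\small

\bibitem{BLM23}
A.~Balliu, R.~Latypov, Y.~Maus, D.~Olivetti, and J.~Uitto.
Optimal deterministic massively parallel connectivity on forests.
In \emph{SODA}, 2023. Section and lemma numbers refer to arXiv:2211.03530.

\bibitem{BBDHM18}
M.~Bateni, S.~Behnezhad, M.~Derakhshan, M.~Hajiaghayi, and V.~Mirrokni.
Massively parallel dynamic programming on trees.
arXiv:1809.03685, 2018.

\bibitem{CCMM24}
S.~Coy, A.~Czumaj, G.~Mishra, and A.~Mukherjee.
Log diameter rounds MST verification and sensitivity in MPC.
arXiv:2408.00398, 2024.

\bibitem{GMT88}
H.~Gazit, G.~L. Miller, and S.-H. Teng.
Optimal tree contraction in the EREW model.
In \emph{Concurrent Computations: Algorithms, Architecture, and Technology}. Plenum, 1988.

\bibitem{GHY26}
J.~Giliberti, M.~Hajiaghayi, and C.~Yun.
Parallel edge ranking of trees.
arXiv:2610.12438, 2026.

\bibitem{Goo99}
M.~T. Goodrich.
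Communication-efficient parallel sorting.
\emph{SIAM Journal on Computing}, 29(2), 1999.

\bibitem{GSZ11}
M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang.
Sorting, searching, and simulation in the MapReduce framework.
In \emph{ISAAC}, 2011.

\bibitem{GLMPU23}
C.~Grunau, R.~Latypov, Y.~Maus, S.~Pai, and J.~Uitto.
Conditionally optimal parallel coloring of forests.
arXiv:2308.00355, 2023.

\bibitem{GLM23}
C.~Gupta, R.~Latypov, Y.~Maus, S.~Pai, S.~S\"arkk\"a, J.~Studen\'y, J.~Suomela, J.~Uitto, and H.~Vahidi.
Fast dynamic programming in trees in the MPC model.
In \emph{SPAA}, 2023. arXiv:2305.03693.

\bibitem{HKSS22}
M.~Hajiaghayi, M.~Knittel, H.~Saleh, and H.-H. Su.
Adaptive massively parallel constant-round tree contraction.
In \emph{ITCS}, 2022. arXiv:2111.01904.

\bibitem{KSV10}
H.~Karloff, S.~Suri, and S.~Vassilvitskii.
A model of computation for MapReduce.
In \emph{SODA}, 2010.

\bibitem{LLMU23}
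R.~Latypov, J.~{\L}\k{a}cki, Y.~Maus, and J.~Uitto.
Adaptive massively parallel connectivity in optimal space.
arXiv:2302.04033, 2023.

\bibitem{TV85}
R.~E. Tarjan and U.~Vishkin.
An efficient parallel biconnectivity algorithm.
\emph{SIAM Journal on Computing}, 14(4), 1985.

\bibitem{Wyl79}
J.~C. Wyllie.
\emph{The Complexity of Parallel Computations}.
PhD thesis, Cornell University, 1979.

\end{thebibliography}

\end{document}
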